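# FRÉCHET DIFFERENTIABILITY OF STRONG UNSTEADY NAVIER-STOKES SOLUTIONS WITH RESPECT TO LIPSCHITZ DOMAIN VARIATIONS: A SHORT PROOF BY A SOLENOIDAL CHANGE OF UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unsteady incompressible Navier-Stokes flow with no-slip conditions on bounded Lipschitz domains $\tau(\Omega_{\rm ref})\subset\mathbb R^d$, $d=2,3$. For regular data, which must also be small if $d=3$, Fischer, Lindemann, Ulbrich and Ulbrich proved that the pullbacks of velocity and pressure are Fréchet differentiable with respect to $\tau\in\mathbf W^{1,\infty}\cap\mathbf W^{1+s,r}$. We give a short proof of their theorem, with the same hypotheses on the data and the same state spaces. A change of unknown built from Bogovskiĭ's operator makes the incompressibility condition and the pressure term independent of $\tau$. The energy estimate for the linearized equations then yields the a priori bound, the Lipschitz estimate and the remainder estimate. No abstract differentiability theorem and no estimate of fractional order is needed, and the result also holds for $\tau\in\mathbf W^{1,\infty}$.

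**Key words.** shape optimization, method of mappings, unsteady Navier-Stokes equations, Fréchet differentiability, Bogovskiĭ operator

**AMS subject classifications.** 76D55, 49Q10, 49J50

## 1. Introduction

In this paper, we revisit the dependence of unsteady viscous incompressible flow on its domain. The goal is a short and direct proof of the differentiability theorem of Fischer, Lindemann, Ulbrich and Ulbrich [5, Thm. 4.3]. That theorem concerns no-slip flow on bounded Lipschitz domains in two or three dimensions, with regular data that satisfy a smallness condition in three dimensions.

The setting is the method of mappings of Murat and Simon [9]. The physical domain is written as $\tau(\Omega_{\rm ref})$, and the flow is pulled back to $\Omega_{\rm ref}$. The obstacle is that the pulled back velocity satisfies a constraint $\operatorname{div}_\tau v=0$ which moves with $\tau$. For stationary flow, Bello, Fernández-Cara and Simon [1] rewrote this constraint by a family of isomorphisms on $W^{2,\infty}$-domains, and together with Lemoine [2] they treated Lipschitz domains. For unsteady flow, Gao, Ma and Zhuang [6] obtained weak directional derivatives under $C^2$-perturbations by the Piola transform. This transform contains $\tau'$ and does not preserve $\mathbf H^1_0$ if $\tau$ is merely Lipschitz.

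The proof in [5] keeps the moving constraint as an equation. It rests on an abstract theorem with four state spaces and two image spaces. Verifying its hypotheses requires linear theory with inhomogeneous divergence, bounds that are uniform in the domain, a convergence proof for the pressure, and a product estimate in fractional Sobolev spaces. The last of these causes the requirement $\tau\in\mathbf W^{1+s,r}$.

Our argument has three steps. Let $\tau=\mathrm{id}+h$.

1. With Bogovskiĭ's operator $B$, set $u=v+B(\operatorname{div}_\tau v-\operatorname{div}v)$. This substitution is close to the identity in both $\mathbf L^2$ and $\mathbf H_0^1$. Applied to the velocity and the test function, it restores the constraint $\operatorname{div}u=0$ and the pressure term $\nabla p$.
2. The increment of $u$ solves the usual solenoidal linearized equation. The energy estimate and a continuation argument in time show that it is $O(\|h\|)$ in the energy space and $o(1)$ in two stronger norms.
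3. Each error term in this equation is then a product of a factor $O(\|h\|)$ and a factor $o(1)$. Differentiability of velocity and pressure follows.

None of the four ingredients of [5] listed above is needed as an input. The uniform bound comes out of step 2, by the same argument for $d=2$ and $d=3$. All estimates involve only the $\mathbf W^{1,\infty}$-norm of $h$, so the fractional regularity of $\tau$ can be dropped. The results that we quote on the flow equations and the divergence equation concern one fixed domain, and no result proved in [5] is used.

Several ideas are borrowed. The use of isomorphisms to fix the constraint goes back to [1]. Danchin and Mucha [3, Appendix], [4, Appendix] solve a perturbed divergence equation in Lagrangian coordinates by a contraction based on Bogovskiĭ's operator, using both forms of the divergence in (2.7). Lemma 4.3 is an operator version of their construction. From [5] we take the state spaces, the recovery of the pressure by $B$, the idea of interpolating against a bound for $v_t$, and the change of reference domain in part ii) of the theorem. Our contribution is to combine these ideas into a direct proof.

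Section 2 contains the setting and the classical results that we use. Section 3 treats the linearized equations. The main theorem is stated and proved in Section 4, and Section 5 draws the consequence for objective functions.

## 2. The unsteady Navier-Stokes equations on varying domains

### 2.1. The state equation

Let $d\in\{2,3\}$, $I=(0,T)$ and $\nu>0$. On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ we consider

$$
\tilde v_t-\nu\Delta\tilde v+(\tilde v\cdot\nabla)\tilde v+\nabla\tilde p=\tilde f,\qquad \operatorname{div}\tilde v=0,\qquad \tilde v|_{\partial\Omega}=0,\qquad \tilde v(0)=\tilde v_0. \tag{2.1}
$$

Bold letters denote spaces of vector fields, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2$. The Jacobian of $v$ is $v'$, and $\nabla v=v'^T$. The spaces $\mathbf H_0^1$ and $V=\{v\in\mathbf H^1_0:\operatorname{div}v=0\}$ carry the norm $\|\nabla v\|$. Further, $H$ is the closure of $V$ in $\mathbf L^2$, and $L_0^2$ consists of the $L^2$-functions with mean zero. For the Gelfand triple $V\hookrightarrow H\hookrightarrow V^*$ we set

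$$
W(I;V)=\{v\in L^2(I;V): v_t\in L^2(I;V^*)\}\hookrightarrow C(\bar I;H),
$$

and $W(I;\mathbf H_0^1)$ is defined likewise from $\mathbf H_0^1\hookrightarrow\mathbf L^2\hookrightarrow\mathbf H^{-1}$.

On $\mathbf H_0^1$, the form $b(u,v,w)=\int_\Omega(u\cdot\nabla)v\cdot w\,dx$ satisfies

$$
|b(u,v,w)|\le\|u\|_{\mathbf L^6}\|\nabla v\|\,\|w\|_{\mathbf L^3}\le C\|\nabla u\|\,\|\nabla v\|\,\|\nabla w\|^{1/2}\|w\|^{1/2}. \tag{2.2}
$$

By extension by zero, this constant and the Poincaré constant can be taken the same for all subdomains of a fixed bounded set.

A *strong solution* of (2.1) is a pair $(\tilde v,\tilde p)\in H^1(I;V)\times L^2(I;L^2_0)$ that attains the initial value and satisfies the momentum equation in $\mathbf H^{-1}$ for a.a. $t$. It is unique, even among solutions with velocity in $L^2(I;V)\cap H^1(I;\mathbf L^2)$. Indeed, the difference $z$ of the velocities satisfies $\frac12\frac{d}{dt}\|z\|^2+\nu\|\nabla z\|^2=-b(z,\tilde v,z)$ and vanishes by (2.2) and Gronwall's lemma.

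We quote two classical results.

**Proposition 2.1** ([11, Thms. III.3.5 and III.3.7], with [11, Props. I.1.1 and I.1.2] for the pressure). *Let $\tilde v_0\in V\cap\mathbf H^2$, $\tilde f\in H^1(I;\mathbf H^{-1})$ and $\tilde f(0)\in H$. If $d=3$, assume also that $\tilde f\in W^{1,1}(I;\mathbf L^2)$ and*

$$
\frac{d_2}{\nu}+(1+d_1^2)\Big(\|\tilde v_0\|^2+\frac{Td_2}{\nu}\Big)^{1/2}\exp\big(\|\tilde f_t\|_{L^1(I;\mathbf L^2)}\big)<\frac{\nu^3}{c^2}. \tag{2.3}
$$

*Then (2.1) has a strong solution.*

In (2.3), $d_1=\|\tilde f(0)\|+\nu c_0\|\tilde v_0\|_{\mathbf H^2}+c_1\|\tilde v_0\|^2_{\mathbf H^2}$ and $d_2=\|\tilde f\|^2_{L^\infty(I;V^*)}$. The constant $c$ is a bound for $b$ on $\mathbf H_0^1$, and $c_0,c_1$ are such that $\|\Delta u\|\le c_0\|u\|_{\mathbf H^2}$ and $\|(u\cdot\nabla)u\|\le c_1\|\nabla u\|\|u\|_{\mathbf H^2}$. We use (2.3) only to know that solutions exist.

**Proposition 2.2** (Bogovskiĭ's operator, see [7]). *On a bounded Lipschitz domain there is an operator $B\in\mathcal L((H^1)^*,\mathbf L^2)$ whose restriction to $L^2$ belongs to $\mathcal L(L^2,\mathbf H_0^1)$ and which satisfies $\operatorname{div}B\psi=\psi$ for all $\psi\in L_0^2$.*

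### 2.2. Admissible transformations

With the second choice of $U$, the following is the hypothesis of [5, Thm. 4.3].

**Assumption 2.3.** *$\Omega_{\rm ref}$ is a bounded Lipschitz domain, $\delta>0$, and either*

$$
U=\mathbf W^{1,\infty}(\Omega_{\rm ref})\qquad\text{or}\qquad U=(\mathbf W^{1,\infty}\cap\mathbf W^{1+s,r})(\Omega_{\rm ref}),\quad 1<r<2,\ 0<s<1/r.
$$

*Let $\mathcal T$ be the set of injective $\tau\in U$ such that $\tau(\Omega_{\rm ref})$ is a bounded Lipschitz domain, $\tau^{-1}$ lies in the corresponding space on $\tau(\Omega_{\rm ref})$, and $\operatorname{ess\,inf}\det\tau'>\delta$. The set $T_{\rm ad}$ is relatively open in $\mathcal T$.*

*The same data $\tilde f,\tilde v_0$ are used on all admissible domains $\Omega=\tau(\Omega_{\rm ref})$, $\tau\in T_{\rm ad}$. On each of them they satisfy the hypotheses of Proposition 2.1 as well as $\tilde f\in L^\infty(I;\mathbf C^1(\bar\Omega))$ and $\tilde v_0\in\mathbf C^1(\bar\Omega)$.*

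For a bounded Lipschitz domain $\Omega$ we write $|h|=\|h\|_{\mathbf W^{1,\infty}(\Omega)}$. Every such $h$ has an extension to $\mathbb R^d$ of comparable norm [10, Ch. VI, Thm. 5]. For small $|h|$, the map $\mathrm{id}+h$ is therefore bi-Lipschitz, and $(\mathrm{id}+h)(\Omega)$ is a bounded Lipschitz domain [2, Lem. 3].

**Lemma 2.4.** *Under Assumption 2.3, $T_{\rm ad}$ is open in $U$, and for each admissible $\Omega$ there is a bounded open set $D\supset\bar\Omega$ with*

$$
\tilde v_0\in\mathbf C^1(\bar D)\cap\mathbf H^2(D),\qquad \tilde f\in L^\infty(I;\mathbf C^1(\bar D))\cap H^1(I;\mathbf H^{-1}(D)),\qquad\tilde f(0)\in\mathbf L^2(D). \tag{2.4}
$$

*Proof.* Let $\hat\tau\in T_{\rm ad}$ and $\Omega=\hat\tau(\Omega_{\rm ref})$. Any $\tau$ close to $\hat\tau$ equals $(\mathrm{id}+h)\circ\hat\tau$ with $|h|$ small. So it is bi-Lipschitz onto a Lipschitz domain, and it satisfies the determinant condition.

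For the second choice of $U$, we also have $(\tau^{-1})'=(\tau')^{-1}\circ\tau^{-1}\in W^{s,r}$. Indeed, matrix inversion is Lipschitz on the essential range of $\tau'$, and a bi-Lipschitz change of variables keeps the Slobodeckij seminorm finite. Thus $\tau\in\mathcal T$, and $T_{\rm ad}$ is open.

In particular, all small translates of $\Omega$ are admissible. Finitely many of them cover $\bar\Omega$. Choose $D\supset\bar\Omega$ with closure in their union. A partition of unity gives (2.4). ∎

Given (2.4), let $\operatorname{osc}_\varepsilon g$ be the supremum of the distance between $g(x)$ and $g(x')$ over all $x,x'\in\bar D$ at distance at most $\varepsilon$, and put

$$
\omega(\varepsilon)=\varepsilon^{1/2}+\operatorname{osc}_\varepsilon\nabla\tilde v_0+\big\|\operatorname{osc}_\varepsilon\nabla\tilde f(\cdot)\big\|_{L^2(I)}. \tag{2.5}
$$

By dominated convergence, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. We call a Banach space valued map $h\mapsto\phi_h$ *$\omega$-differentiable* if, for small $h$,

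$$
\phi_h=\phi_0+\dot\phi h+O\big(|h|\,\omega(|h|)\big)\qquad\text{with $\dot\phi$ linear and }\dot\phi h=O(|h|).
$$

Smooth functions of $h\in\mathbf W^{1,\infty}(\Omega)$ have this property, and bounded multilinear operations preserve it. For $\tau=\mathrm{id}+h$, Taylor's formula and the chain rule give

$$
\begin{gathered}
\tilde f\circ\tau\in L^2(I;\mathbf L^2)\ \text{ and }\ \tilde v_0\circ\tau\in\mathbf L^2\ \text{ are $\omega$-differentiable},\\
\|\nabla(\tilde v_0\circ\tau-\tilde v_0)\|\le C\omega(|h|).
\end{gathered} \tag{2.6}
$$

### 2.3. Transformation to the reference domain

Let $\tau$ be a bi-Lipschitz map between bounded Lipschitz domains $\Omega$ and $\tau(\Omega)$ with $\det\tau'>0$. Set

$$
g_1=\det\tau',\qquad g_2=g_1\tau'^{-1}\tau'^{-T},\qquad g_3=g_1\tau'^{-T},\qquad\operatorname{div}_\tau v=\operatorname{tr}(g_3\nabla v).
$$

The coefficients $g_1$ and $g_3$ are polynomials in $\tau'$, and $g_2=g_3^Tg_3/g_1$. Hence they are smooth $L^\infty$-valued functions of $\tau\in\mathbf W^{1,\infty}$. For $v=\tilde v\circ\tau$ we have $\operatorname{div}_\tau v=g_1(\operatorname{div}\tilde v)\circ\tau$, so integration by parts on $\tau(\Omega)$ yields

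$$
(\operatorname{div}_\tau v,\phi)=-(v,g_3\nabla\phi)\qquad\forall\,v\in\mathbf H_0^1(\Omega),\ \phi\in H^1(\Omega). \tag{2.7}
$$

In particular, $\operatorname{div}_\tau v\in L_0^2$.

The *pullback* $y=(v,p)$ of a strong solution on $\tau(\Omega)$ consists of $v=\tilde v\circ\tau$ and of $\tilde p\circ\tau$ minus its mean. For all $w\in\mathbf H_0^1$ and a.a. $t$, it satisfies

$$
\begin{aligned}
(g_1v_t,w)+\nu(\nabla v,g_2\nabla w)+b(g_3^Tv,v,w)-(p,\operatorname{div}_\tau w)-(g_1\tilde f\circ\tau,w)&=0,\\
\operatorname{div}_\tau v=0,\qquad v(0)-\tilde v_0\circ\tau&=0.
\end{aligned} \tag{2.8}
$$

The state spaces are those of [5]. With $P=L^2(I;L_0^2)\cap W^{1,1}(I;\operatorname{cl}_{(H^1)^*}L_0^2)$, whose dual is $P^*=L^2(I;L_0^2)+W^{1,1}(I;\operatorname{cl}_{(H^1)^*}L_0^2)^*$, they are

$$
\begin{aligned}
Y^+&=H^1(I;\mathbf H_0^1)\times L^2(I;L_0^2),\\
Y&=\big(W(I;V)+W(I;\mathbf H_0^1)\big)\times P^*,\\
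Y_0&=\big(L^2(I;\mathbf H_0^1)\cap C(\bar I;\mathbf L^2)\big)\times P^*.
\end{aligned}
$$

We have $Y^+\hookrightarrow Y\hookrightarrow Y_0$. For $(z,q)\in Y_0$, momentum equations are tested with $w\in\Phi=C^1(\bar I;\mathbf H_0^1)$ and integrated in time, with the convention

$$
\langle z_t,w\rangle=(z,w)\Big|_{t=0}^{t=T}-\int_I(z,w_t)\,dt,\qquad\langle\nabla q,w\rangle=-\langle q,\operatorname{div}w\rangle_{P^*,P}. \tag{2.9}
$$

The terms $g_1v_t=(g_1v)_t$ and $(p,\operatorname{div}_\tau w)$ are read in the same way. The three left-hand sides of (2.8) then define the state operator

$$
E(y,\tau)\in\Phi^*\times L^2(I;L^2)\times\mathbf L^2\qquad\text{for }y\in Y_0.
$$

## 3. The linearized equations

For $a\in V$, define $L_a\in\mathcal L(\mathbf H_0^1,\mathbf H^{-1})$ by

$$
\langle L_az,w\rangle=\nu(\nabla z,\nabla w)+b(a,z,w)+b(z,a,w).
$$

In this section, all spaces refer to a Lipschitz domain contained in a bounded open set $D$, and $I_1=(0,t_1)$ with $0<t_1\le T$.

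**Lemma 3.1.** *Let $a\in C(\bar I_1;V)$ with $\|a\|_{C(\bar I_1;V)}\le m$. For $F\in L^2(I_1;V^*)$ and $z_0\in H$, there is a unique $z\in W(I_1;V)$ with $z_t+L_az=F$ in $V^*$ and $z(0)=z_0$. It satisfies*

$$
\|z\|_{W(I_1;V)}\le C\big(\|F\|_{L^2(I_1;V^*)}+\|z_0\|\big),\qquad C=C(\nu,T,D,m).
$$

*Proof.* By (2.2) and Young's inequality,

$$
\|L_az\|_{V^*}\le C\|z\|_V,\qquad\langle L_az,z\rangle\ge\tfrac\nu2\|z\|_V^2-C\|z\|^2.
$$

Under these two conditions, Lions' theorem [8, Ch. III, Thm. 1.2] gives a unique solution. Testing with $z$ and applying Gronwall's lemma bounds $z$ in $L^2(I_1;V)$. The equation then bounds $z_t$ in $L^2(I_1;V^*)$. ∎

**Lemma 3.2.** *Let (2.4) hold, and let $\tilde v$ be the velocity of a strong solution with $\|\tilde v\|_{C(\bar I_1;V)}\le m$. Then $\|\tilde v_t\|_{L^2(I_1;V)}\le C$, where $C$ depends only on $\nu,T,D,m$ and the data.*

*Proof.* In $V^*$ we have $\tilde v_t=\tilde f+\nu\Delta\tilde v-(\tilde v\cdot\nabla)\tilde v$. Since $\tilde v\in H^1(I;V)$, the right-hand side lies in $H^1(I;V^*)$. Thus $z=\tilde v_t$ belongs to $W(I;V)$ and solves $z_t+L_{\tilde v}z=\tilde f_t$. Evaluating the first equation at $t=0$ gives

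$$
\|z(0)\|\le\|\tilde f(0)+\nu\Delta\tilde v_0-(\tilde v_0\cdot\nabla)\tilde v_0\|_{\mathbf L^2(D)}.
$$

Now apply Lemma 3.1. ∎

**Lemma 3.3.** *Let $a\in C(\bar I;V)$. For $(F,z_0)\in L^2(I;\mathbf H^{-1})\times H$, the system*

$$
z_t+L_az+\nabla q=F\ \text{ in }\Phi^*,\qquad\operatorname{div}z=0,\qquad z(0)=z_0 \tag{3.1}
$$

*has exactly one solution $(z,q)=S(F,z_0)$ in $Y_0$. The operator $S$ is linear and bounded into $W(I;V)\times P^*$.*

*Proof.* Take $z$ from Lemma 3.1. By (2.9), $\ell=z_t+L_az-F$ defines a functional on $L^2(I;\mathbf H_0^1)\cap W^{1,1}(I;\mathbf L^2)$ of norm at most $C(\|F\|_{L^2(I;\mathbf H^{-1})}+\|z_0\|)$. It vanishes on $C^1(\bar I;V)$. By Proposition 2.2, $q=\ell\circ B$ lies in $P^*$ and obeys a bound of the same form. For $w\in\Phi$ we have $w-B\operatorname{div}w\in C^1(\bar I;V)$. Hence $\ell(w)=\langle q,\operatorname{div}w\rangle$, which is (3.1).

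Now let $(z,q)\in Y_0$ solve (3.1) with zero data. Solenoidal test functions show that $z\in W(I;V)$, and $z=0$ by Lemma 3.1. So $q$ vanishes on $\operatorname{div}\Phi=C^1(\bar I;L_0^2)$. This space is dense in $P$, by reflection and mollification in time, and thus $q=0$. ∎

## 4. Application to domain variations

### 4.1. Shape differentiability of the solution operator

Under Assumption 2.3, let $y(\tau)=(v(\tau),p(\tau))\in Y^+$ be the pullback to $\Omega_{\rm ref}$ of the strong solution on $\tau(\Omega_{\rm ref})$. It is well defined on the open set $T_{\rm ad}\subset U$. The following main result contains [5, Thm. 4.3], whose part i) tacitly presupposes $\mathrm{id}\in T_{\rm ad}$.

**Theorem 4.1.** *Let $d\in\{2,3\}$ and let Assumption 2.3 hold.*

*i) If $\mathrm{id}\in T_{\rm ad}$, then $y:T_{\rm ad}\to Y$ is Fréchet differentiable at $\hat\tau=\mathrm{id}$. The operator $E_y(y(\mathrm{id}),\mathrm{id})$ is injective on $Y$, its range contains that of $E_\tau(y(\mathrm{id}),\mathrm{id})$, and*

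$$
y'(\mathrm{id})=-E_y(y(\mathrm{id}),\mathrm{id})^{-1}E_\tau(y(\mathrm{id}),\mathrm{id}). \tag{4.1}
$$

*ii) The map $y:T_{\rm ad}\to Y_0$ is Fréchet differentiable at every $\hat\tau\in T_{\rm ad}$.*

*In both cases, the remainder for small increments $k\in U$ is at most $C\|k\|_{\mathbf W^{1,\infty}}\,\omega(C\|k\|_{\mathbf W^{1,\infty}})$, with $\omega$ from (2.5). The constant $C$ depends on the states only through an upper bound for $\|y(\hat\tau)\|_{Y^+}$.*

We derive the theorem from a local statement, which is proved in Sections 4.2–4.4.

**Proposition 4.2.** *Let $\Omega$ be a bounded Lipschitz domain, let (2.4) hold on a bounded open set $D\supset\bar\Omega$, and let $X\hookrightarrow\mathbf W^{1,\infty}(\Omega)$ be a Banach space. Suppose that for all small $h\in X$ there is a strong solution on $(\mathrm{id}+h)(\Omega)$, with pullback $y_h=(v_h,p_h)$ to $\Omega$. Then $h\in X\mapsto y_h\in Y(\Omega)$ is $\omega$-differentiable. The constants depend only on $\Omega,D,\nu,T$, the data, and an upper bound for $\|y_0\|_{Y^+}$.*

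*Proof of Theorem 4.1.* Let $\Omega=\hat\tau(\Omega_{\rm ref})$, and let $X$ consist of all $h=k\circ\hat\tau^{-1}$ with $k\in U$, normed by $\|k\|_U$. Then $\hat\tau+k=(\mathrm{id}+h)\circ\hat\tau$ and $|h|\le C\|k\|_{\mathbf W^{1,\infty}}$. Proposition 4.2 applies by Lemma 2.4 and Proposition 2.1.

i) For $\hat\tau=\mathrm{id}$, this gives the differentiability and the remainder estimate.

The operator $E$ is a sum of bounded multilinear expressions in $y\in Y_0$, the coefficients $g_i$ and the data terms in (2.6). For the convection term, this follows from (2.2) and $\Phi\hookrightarrow C(\bar I;\mathbf H_0^1)$. So $E$ is Fréchet differentiable at $(y(\mathrm{id}),\mathrm{id})$, and its partial derivatives are the termwise linearizations of (2.8).

The chain rule applied to $E(y(\tau),\tau)=0$ gives $E_yy'(\mathrm{id})=-E_\tau$. Here $E_y(z,q)$ is the triple of left-hand sides in (3.1) with $a=v(\mathrm{id})$. It is injective by Lemma 3.3, and (4.1) follows.

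ii) Define $Q\psi=(\psi/\det\hat\tau')\circ\hat\tau^{-1}$, so that $(Q\psi,\phi)_\Omega=(\psi,\phi\circ\hat\tau)_{\Omega_{\rm ref}}$. Composition with $\hat\tau$ is bounded on $L^2$, $H^1$ and $H_0^1$, and it preserves constants. Therefore $Q$ maps $L_0^2(\Omega_{\rm ref})$ into $L_0^2(\Omega)$, boundedly for both the $L^2$-norms and the $(H^1)^*$-norms. It thus extends to $Q\in\mathcal L(P(\Omega_{\rm ref}),P(\Omega))$. Since

$$
y(\hat\tau+k)=(v_h\circ\hat\tau,\;Q^*p_h),
$$

the state $y(\hat\tau+k)$ is the image of $y_h$ under a fixed bounded linear map $Y_0(\Omega)\to Y_0(\Omega_{\rm ref})$. The assertion follows from Proposition 4.2. ∎

For the rest of this section we work in the setting of Proposition 4.2. All spaces refer to $\Omega$, $\tau=\mathrm{id}+h$ with $h$ small, and $(\bar v,\bar p)=y_0$. Constants depend only on the quantities named in the proposition.

### 4.2. A solenoidal change of unknown

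**Lemma 4.3.** *For small $h\in\mathbf W^{1,\infty}$, the operator*

$$
K_h=\mathrm{Id}+B(\operatorname{div}_\tau-\operatorname{div})
$$

*is an automorphism of $\mathbf H_0^1$ and extends to an automorphism of $\mathbf L^2$. Both $K_h$ and $R_h=K_h^{-1}$ depend smoothly on $h$ in $\mathcal L(\mathbf H_0^1)$ and in $\mathcal L(\mathbf L^2)$, and $K_0=R_0=\mathrm{Id}$. On $\mathbf H_0^1$,*

$$
\operatorname{div}K_h=\operatorname{div}_\tau,\qquad\operatorname{div}_\tau R_h=\operatorname{div}. \tag{4.2}
$$

*Proof.* By definition, $\operatorname{div}_\tau\in\mathcal L(\mathbf H_0^1,L^2)$. By (2.7), it extends to an element of $\mathcal L(\mathbf L^2,(H^1)^*)$. In both spaces it is a bounded linear function of $g_3\in L^\infty$. Proposition 2.2 shows that $K_h$ is smooth in both operator norms. Since $K_0=\mathrm{Id}$, the Neumann series $R_h=\sum_{n\ge0}(\mathrm{Id}-K_h)^n$ converges and is smooth in both norms.

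Finally, $\operatorname{div}_\tau-\operatorname{div}$ maps $\mathbf H_0^1$ into $L_0^2$, where $\operatorname{div}B$ is the identity. This gives (4.2). ∎

Set $u=K_hv_h$. By (4.2), $u\in H^1(I;V)$. Insert $v_h=R_hu$ and the test function $R_hw$ into (2.8). The pressure term becomes $-(p_h,\operatorname{div}w)$, again by (4.2), and so

$$
M_hu_t+A_hu+N_h(u,u)+\nabla p_h=F_h\qquad\text{in }L^2(I;\mathbf H^{-1}), \tag{4.3}
$$

where

$$
\begin{aligned}
(M_hz,w)&=(g_1R_hz,R_hw),&\langle A_hz,w\rangle&=\nu(\nabla R_hz,g_2\nabla R_hw),\\
(F_h,w)&=(g_1\tilde f\circ\tau,R_hw),&\langle N_h(z_1,z_2),w\rangle&=b(g_3^TR_hz_1,R_hz_2,R_hw).
\end{aligned}
$$

By Lemma 4.3 and (2.2), the operators $M_h\in\mathcal L(\mathbf L^2)$ and $A_h\in\mathcal L(\mathbf H_0^1,\mathbf H^{-1})$ and the bounded bilinear map $N_h:\mathbf H_0^1\times\mathbf H_0^1\to\mathbf H^{-1}$ are smooth in $h$. At $h=0$, equation (4.3) is the momentum equation on $\Omega$.

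Write $u=\bar v+e$ and $p_h=\bar p+\pi$. Then (4.3) becomes

$$
e_t+L_{\bar v}e+\nabla\pi=\rho_h-\sigma_h,\qquad e(0)=K_h(\tilde v_0\circ\tau)-\tilde v_0, \tag{4.4}
$$

with the residual of the unperturbed state

$$
\rho_h=F_h-M_h\bar v_t-A_h\bar v-N_h(\bar v,\bar v)-\nabla\bar p
$$

and the error term

$$
\sigma_h=(M_h-\mathrm{Id})e_t+(A_h-A_0)e+(N_h-N_0)(\bar v,e)+(N_h-N_0)(e,\bar v)+N_h(e,e).
$$

By (2.6) and Lemma 4.3, the maps $h\mapsto\rho_h\in L^2(I;\mathbf H^{-1})$ and $h\mapsto e(0)\in\mathbf L^2$ are $\omega$-differentiable, and they vanish at $h=0$. On $X$, the second one has values in the closed subspace $H$, and hence so does its derivative. Using also the second line of (2.6), we obtain

$$
\|\rho_h\|_{L^2(I;\mathbf H^{-1})}+\|e(0)\|\le C|h|,\qquad\|e(0)\|_V\le C\omega(|h|). \tag{4.5}
$$

The smoothness of $M_h$, $A_h$ and $N_h$ gives, for a.a. $t$,

$$
\|\sigma_h\|_{\mathbf H^{-1}}\le C\Big(|h|\,\|e_t\|+\big(|h|+\|e\|_V\big)\|e\|_V\Big). \tag{4.6}
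$$

### 4.3. Lipschitz estimate of the velocity

**Lemma 4.4.** *For small $h\in X$,*

$$
\|e\|_{W(I;V)}\le C|h|,\qquad\|e\|_{C(\bar I;V)}+\|e_t\|_{L^2(I;\mathbf L^2)}\le C\omega(|h|).
$$

*Proof.* Let $0<\eta\le1$, and suppose that $\|e(t)\|_V\le\eta$ on $\bar I_1=[0,t_1]$. The constants below do not depend on $\eta$, $t_1$ or $h$.

On $\bar I_1$, the physical velocity $\tilde v=(R_hu)\circ\tau^{-1}$ is bounded in $V(\tau(\Omega))$ by $C(\|\bar v\|_{C(\bar I;V)}+1)$. Apply Lemma 3.2 on $\tau(\Omega)\subset D$. Since $e_t=K_h(\tilde v_t\circ\tau)-\bar v_t$, we get

$$
\|e_t\|_{L^2(I_1;V)}\le C. \tag{4.7}
$$

Next, restrict (4.4) to test functions in $V$, which removes the pressure. Lemma 3.1 and (4.5)–(4.7) yield

$$
\|e\|_{W(I_1;V)}\le C_0\Big(|h|+(|h|+\eta)\|e\|_{W(I_1;V)}\Big).
$$

Fix $\eta=\min\{1,1/(4C_0)\}$ and let $|h|\le\eta$. Then $\|e\|_{W(I_1;V)}\le2C_0|h|$. Together with (4.5) and (4.7), this implies

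$$
\begin{aligned}
\|e_t\|^2_{L^2(I_1;\mathbf L^2)}&\le\|e_t\|_{L^2(I_1;V^*)}\|e_t\|_{L^2(I_1;V)}\le C|h|,\\
\|e\|^2_{C(\bar I_1;V)}&\le\|e(0)\|_V^2+2\|e\|_{L^2(I_1;V)}\|e_t\|_{L^2(I_1;V)}\le C\omega(|h|)^2.
\end{aligned}
$$

As $|h|\le\omega(|h|)^2$, these are the asserted estimates on $I_1$.

It remains to show that $t_1=T$ is allowed. The function $e:\bar I\to V$ is continuous, and $\|e(0)\|_V<\eta$ for small $h$. Let $t_1\in(0,T]$ be maximal with $\|e\|_V\le\eta$ on $[0,t_1]$. For small $h$, the last estimate gives $\|e(t_1)\|_V<\eta$. Hence $t_1=T$. ∎

### 4.4. Remainder estimate

*Proof of Proposition 4.2.* By (4.6) and Lemma 4.4,

$$
\|\sigma_h\|_{L^2(I;\mathbf H^{-1})}\le C|h|\,\omega(|h|).
$$

With the operator $S$ of Lemma 3.3 for $a=\bar v$, equation (4.4) reads

$$
(e,\pi)=S(\rho_h,e(0))-S(\sigma_h,0).
$$

The first term is $\omega$-differentiable and the second is $O(|h|\omega(|h|))$. So $(e,\pi)$ is $\omega$-differentiable with values in $W(I;V)\times P^*$.

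To return to the original unknown, write

$$
y_h-y_0=(e,\pi)+\big((R_h-\mathrm{Id})\bar v,\,0\big)+\big((R_h-\mathrm{Id})e,\,0\big).
$$

The function $(R_h-\mathrm{Id})\bar v$ is smooth in $h$ with values in $H^1(I;\mathbf H_0^1)\hookrightarrow W(I;\mathbf H_0^1)$. For the last term, Lemmas 4.3 and 4.4 give

$$
\|(R_h-\mathrm{Id})e\|_{W(I;\mathbf H_0^1)}\le C|h|\big(\|e\|_{L^2(I;V)}+\|e_t\|_{L^2(I;\mathbf L^2)}\big)\le C|h|\,\omega(|h|).
$$

Therefore $y_h$ is $\omega$-differentiable with values in $Y$. ∎

## 5. Differentiability of the reduced objective function

Applications often use a local bound for the states in $Y^+$, see [5, Sec. 5]. The proof above provides one.

**Corollary 5.1.** *Let Assumption 2.3 hold and let $\hat\tau\in T_{\rm ad}$. Then $y$ is bounded in $Y^+$ near $\hat\tau$. Suppose that $J:Y^+\times T_{\rm ad}\to\mathbb R$ and $J'\in(Y_0\times U)^*$ satisfy*

$$
J(y(\hat\tau)+z,\hat\tau+k)=J(y(\hat\tau),\hat\tau)+J'(z,k)+o(\|z\|_{Y_0}+\|k\|_U)
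$$

*for $z$ in any bounded subset of $Y^+$. Then $j(\tau)=J(y(\tau),\tau)$ is Fréchet differentiable at $\hat\tau$, and $j'(\hat\tau)k=J'(y'(\hat\tau)k,k)$. For $\hat\tau=\mathrm{id}$, the space $Y_0$ may be replaced by $Y$.*

*Proof.* Work on $\Omega=\hat\tau(\Omega_{\rm ref})$. Lemma 4.4 and (4.7) with $t_1=T$ bound $u$, and hence $v_h$, in $H^1(I;\mathbf H_0^1)$. Testing (4.3) with $Bp_h$ then bounds $p_h$ in $L^2(I;L_0^2)$. Pulling back by $\hat\tau$ preserves both bounds. Now insert $z=y(\hat\tau+k)-y(\hat\tau)$ and apply Theorem 4.1. ∎
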